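# Sharp worst-case convergence results for proximal point algorithms with constant inertial and correction terms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study proximal point algorithms with finitely many inertial and correction terms, constant coefficients and a constant step size, for solvable maximal monotone inclusions in Hilbert spaces. Once redundant terms are cancelled, a condition on two polynomials characterizes the methods that converge weakly on all such problems. For every method satisfying this condition, we solve the performance estimation problem for the last residual asymptotically. If the starting points coincide and lie at unit distance from a solution, and the dimension is at least two, the worst squared residual after $N$ steps is $h^{-2}(ep\gamma N)^{-1/p}(1+O(N^{-1/p}))$. The numbers $h,\gamma$ and the integer $p$ are explicit in the coefficients. For the algorithm of Izuchukwu, Shehu and Yao, we also determine the optimal R-linear factor when the inverse operator is Lipschitz continuous at zero, for all convergent parameters with inertia in $[0,1)$.

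**KEYWORDS** Proximal point algorithm; inertial term; correction term; performance estimation; G-stability

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 47H05; 47J25; 90C25; 90C60

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $A:H\to2^H$ is maximal monotone. We are concerned with the problem
$$\text{find }x^*\in H\text{ with }0\in A(x^*).\tag{1}$$
The proximal point algorithm (PPA) [1,2] iterates $y_{k+1}=J^A_\lambda(y_k)$, where $J^A_\lambda=(I+\lambda A)^{-1}$ and $\lambda>0$. Its squared residual is $O(1/N)$ [3]. Using the performance estimation approach of Drori and Teboulle [4], Gu and Yang [5] found the bound
$$\|y_N-y_{N-1}\|^2\le\frac1N\Big(1-\frac1N\Big)^{N-1}\|y_0-x^*\|^2\qquad(N\ge2),\tag{2}$$
and showed that a skew operator on $\mathbb R^2$ attains it. Lieder [6, Theorem 4.9] treated the PPA with constant relaxation in $[1,2]$. Both results concern methods without memory.

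Alvarez and Attouch [7] added an inertial term to the PPA. Kim [8] and Maingé [9] combined inertia with a correction term, and reached the order $1/N^2$ with coefficients that vary with $k$. This order is optimal [10]; see also [11].

Izuchukwu, Shehu and Yao [12] proposed a method with constant coefficients:
$$\begin{cases}w_k=y_k+\alpha(y_k-y_{k-1})+\delta(1+\alpha)(w_{k-1}-y_k)-\alpha\delta(w_{k-2}-y_{k-1}),\\ y_{k+1}=J_\lambda^A(w_k).\end{cases}\tag{3}$$
Their main result [12, Theorem 3.5] gives weak convergence, without a rate, under an assumption equivalent to
$$0\le\alpha<1,\qquad \frac{\alpha}{1-\alpha+\alpha^2}<\delta<1.\tag{4}$$
They prove linear convergence for $\alpha=0$ when $A^{-1}$ is Lipschitz continuous at $0$ [12, Theorem 3.7], and they leave the worst-case rate of (3) open.

A substitution used in [12] turns (3) into the relaxed inertial PPA with relaxation $1-\delta$. For $0\le\alpha<1$ and $\delta<1$, that method is known to converge weakly when
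$$\Delta:=1-3\alpha+\delta(1-\alpha+2\alpha^2)>0,\tag{5}$$
a condition weaker than (4) [13–15]. An $O(1/N)$ bound for the smallest of the first $N$ squared residuals is also known [15]. For $\alpha=0$, the optimal linear factor was found by Tao and Yuan [16] and by Gu and Yang [17]. These works do not determine the worst case in the presence of inertia.

### 1.1. Our contributions

We allow any finite number of inertial and correction terms, with constant coefficients and fixed $\lambda$. Assumption 3.1 characterizes the methods that converge on all solvable problems (Theorem 3.6). It is a strict form of Dahlquist's A-stability. Our main results are the following two.

- **The worst-case rate with its exact leading constant** (Theorem 3.8). For every method satisfying Assumption 3.1, with coinciding starting points and $\dim H\ge2$, we determine the worst last residual up to a factor tending to one. For (3) under (5), and hence throughout (4), the worst value of $\|w_{N-1}-y_N\|^2/\|y_0-x^*\|^2$ is
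$$\frac{(1-\alpha)^3}{e(1-\delta)\Delta\,N}+O(N^{-2}).$$
For $\alpha>0$ and $\Delta=0$ the order becomes $N^{-1/2}$, and we find that constant too. This answers the question of [12] to leading order. We do not compute the exact value for each finite $N$.

- **The optimal linear factor** (Theorem 3.11). If $A^{-1}$ is Lipschitz continuous at $0$, then (3) converges R-linearly whenever $0\le\alpha<1$ and Assumption 3.1 holds. We determine the best possible factor for every Lipschitz modulus.

The main tool is Dahlquist's energy identity [18]. The multistep and frequency-domain views of optimization methods are developed in [19,20]. From [5] we take the skew example and the choice of monotonicity inequalities. For $p=1$, our weights are the continuous limits of the multipliers in [5]. The additional work is to control the memory of the method and the higher differences that arise when $p>1$.

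### 1.2. Outline

Section 2 collects the tools. Section 3 states the method and proves the convergence results. Section 4 specializes them, Section 5 evaluates the constants in examples, and Section 6 concludes.

## 2. Preliminaries

**Definition 2.1:** For a sequence $\{x_k\}$, put $Lx_k=x_{k-1}$ and $\nabla x_k=x_k-x_{k-1}$. For a real polynomial $F(z)=\sum f_iz^i$, put $F(L)x_k=\sum f_ix_{k-i}$.

For finitely supported sequences in $H$, Parseval's identity in the complexification of $H$ gives
$$\sum_{k\in\mathbb Z}\|F(L)x_k\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|F(e^{\mathrm i\omega})|^2\Big\|\sum_kx_ke^{\mathrm ik\omega}\Big\|^2d\omega.\tag{6}$$
We identify $\mathbb R^2$ with $\mathbb C$. Multiplication by $\mu\in\mathbb C$ is maximal monotone when $\operatorname{Re}\mu\ge0$.

**Lemma 2.2 ([21]):** *Let $\emptyset\ne S\subset H$. If $\lim_k\|y_k-x\|$ exists for all $x\in S$, and all weak cluster points of $\{y_k\}$ lie in $S$, then $\{y_k\}$ has a weak limit in $S$.*

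**Lemma 2.3 (Dahlquist [18]; see also [22] and [23, Section V.6]):** *Let $\varrho,\sigma$ be real polynomials without a common zero, with $\max\{\deg\varrho,\deg\sigma\}=s\ge1$ and $\operatorname{Re}(\varrho(z)/\sigma(z))>0$ for $|z|<1$. Then there are a real symmetric positive definite matrix $(g_{ij})_{i,j=0}^{s-1}$ and a real polynomial $\tau$ of degree at most $s$ such that every sequence in a real inner product space satisfies*
$$2\langle\varrho(L)x_k,\sigma(L)x_k\rangle=G_k(x)-G_{k-1}(x)+\|\tau(L)x_k\|^2,\tag{7}$$
*where $G_k(x):=\sum_{i,j}g_{ij}\langle x_{k-i},x_{k-j}\rangle$.*

**Lemma 2.4:** *Let $(f_{ij})_{i,j=0}^{s-1}$ be a symmetric matrix whose entries sum to zero. Then*
$$\sum_{i,j}f_{ij}\langle x_{k-i},x_{k-j}\rangle=\nabla\xi_k+\eta_k,$$
*where $|\xi_k|\le C\sum_{i=0}^{s-1}\|x_{k-i}\|^2$, $|\eta_k|\le C\sum_{i=0}^{s-1}\|\nabla x_{k-i}\|^2$, and $C$ depends only on the matrix.*

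**Proof:** Put $f_i=\sum_jf_{ij}$ and $\eta_k=-\frac12\sum_{i,j} f_{ij}\|x_{k-i}-x_{k-j}\|^2$. The form equals $\sum_if_i\|x_{k-i}\|^2+\eta_k$. Since $\sum_i f_i=0$, we may take $\xi_k=\sum_{i=0}^{s-2}(f_0+\dots+f_i)\|x_{k-i}\|^2$. ∎

The next lemma is an analogue, for differences of a sequence, of the tangent line inequality for $t\mapsto t^l$.

**Lemma 2.5:** *Let $\{u_k\}\subset H$, $\kappa>0$, and let $l\ge1$ be an integer. Put*
$$R_{j,k}=\kappa^2\|\nabla^{j-1}u_k\|^2-2\kappa\langle\nabla^ju_k,\nabla^{j-1}u_k\rangle,\qquad T_{l,k}=\sum_{j=1}^{l-1}(l-j)\kappa^{l-1-j}R_{j,k}.$$
*Then, with $\nabla$ acting on the index $k$,*
$$\|\nabla^lu_k\|^2\ge l\kappa^{l-1}\|\nabla u_k\|^2-(l-1)\kappa^l\|u_k\|^2+\nabla T_{l,k}.\tag{8}$$

**Proof:** Let $f=\nabla^{j-1}u$. Since $\langle\nabla^2f_k,f_{k-1}\rangle=\nabla\langle\nabla f_k,f_k\rangle-\|\nabla f_k\|^2$, we have
$$0\le\|\nabla^2f_k+\kappa f_{k-1}\|^2=\|\nabla^{j+1}u_k\|^2-2\kappa\|\nabla^ju_k\|^2+\kappa^2\|\nabla^{j-1}u_k\|^2-\nabla R_{j,k}.$$
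Multiply by $(l-j)\kappa^{l-1-j}$ and sum over $1\le j<l$. The coefficients combine as in the identity
$$(t-\kappa)^2\sum_{j=1}^{l-1}(l-j)\kappa^{l-1-j}t^{j-1}=t^l-l\kappa^{l-1}t+(l-1)\kappa^l,$$
and (8) follows. ∎

**Lemma 2.6 (Schur–Cohn):** *If both zeros of $\zeta^2+c_1\zeta+c_0$ lie in the open unit disc, then $|c_1-\bar c_1c_0|<1-|c_0|^2$.*

**Proof:** Let the zeros be $\zeta_1,\zeta_2$, with moduli $m_1,m_2$. The left side equals
$$|\zeta_1(1-m_2^2)+\zeta_2(1-m_1^2)|\le(m_1+m_2)(1-m_1m_2),$$
and $m_1+m_2<1+m_1m_2$. ∎

**Lemma 2.7 ([24]):** *Let $K\subset\mathbb R^2$ be nonempty, compact and convex. If $\Psi:K\times(0,\infty)\to\mathbb R$ is continuous, affine in its first argument and concave in its second, then $\min_K\sup_{(0,\infty)}\Psi=\sup_{(0,\infty)}\min_K\Psi$.*

## 3. Proposed method & convergence

Given real numbers $\alpha_1,\dots,\alpha_{s-1}$ and $\delta_1,\dots,\delta_s$, set
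$$P(z)=1-\sum_{i=1}^{s-1}\alpha_iz^i,\qquad Q(z)=1-\sum_{i=1}^s\delta_iz^i.\tag{9}$$
We always exclude redundant terms: $P$ and $Q$ have no common zero, and $s=\max\{1+\deg P,\deg Q\}$.

**Assumption 3.1:**

(A1) $P(z)\ne0$ for $|z|\le1$, and $Q(1)>0$.

(A2) $\operatorname{Re}\big[(1-z)P(z)\overline{Q(z)}\big]>0$ for $|z|=1$, $z\ne1$.

Under this assumption $P(1)>0$. Put $\hat P=P/P(1)$ and $\hat Q=Q/Q(1)$. Define $h>0$, $\gamma>0$ and the integer $p\ge1$ by
$$h=\frac{Q(1)}{P(1)},\qquad 2\operatorname{Re}\big[(1-z)\hat P(z)\overline{\hat Q(z)}\big]=\gamma\omega^{2p}+O(\omega^{2p+2})\quad(z=e^{\mathrm i\omega},\ \omega\to0).\tag{10}$$

---

**Algorithm 1 (PPA with inertial and correction terms)**

1: Select $\lambda>0$ and starting points $y_{1-s},\dots,y_0,w_{-s},\dots,w_{-1}\in H$. Let $k=0$.

2: Form
$$\begin{cases}w_k=y_k+\displaystyle\sum_{i=1}^{s-1}\alpha_i(y_{k+1-i}-y_{k-i})+\sum_{i=1}^s\delta_i(w_{k-i}-y_{k+1-i}),\\ y_{k+1}=J^A_\lambda(w_k).\end{cases}\tag{11}$$

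3: Increase $k$ by one and return to Step 2.

---

The algorithm *starts from rest* if all starting points equal $y_0$. Its *residual* is $r_k:=w_{k-1}-y_k$. In these terms, (11) is equivalent to
$$P(L)\nabla y_k+Q(L)r_k=0,\qquad r_k\in\lambda A(y_k)\qquad(k\ge1).\tag{12}$$
In particular, cancelling a common factor of $P$ and $Q$ does not change a run started from rest.

**Remark 3.2:** Method (3) has $P=1-\alpha z$ and $Q=1-\delta+\delta(1-z)P$, which have no common zero if $\delta\ne1$. For $|z|=1$ and $v=|1-z|^2$, expansion gives
$$2\operatorname{Re}\big[(1-z)P\bar Q\big]=v\big(\Delta+\alpha(1+\delta)v\big).\tag{13}$$
If $\alpha>0$, then $\Delta\ge0$ forces $\delta>-1$. So for $0\le\alpha<1$, Assumption 3.1 holds exactly when
$$\alpha=0,\ \ |\delta|<1,\qquad\text{or}\qquad 0<\alpha<1,\ \ \frac{3\alpha-1}{1-\alpha+2\alpha^2}\le\delta<1.\tag{14}$$

**Remark 3.3:** Every integer $p\ge1$ occurs. Let $F$ be the real polynomial with $\operatorname{Re}F=|1-z|^{2p-2}$ on the unit circle, so that $F(0)>0$. Take $P=1$ and $Q=\frac{1+z}2+\frac{(1-z)F}{2F(0)}$. The expression in (10) is then $|1-z|^{2p}/F(0)$.

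### 3.1. Weak convergence

From now on, $C,C_1,C_2$ denote positive constants that depend only on $P$ and $Q$. The value of $C$ may change from line to line.

**Lemma 3.4:** *Let Assumption 3.1 hold.*

*(i) Identity (7) holds with $\varrho=(1-z)\hat P$, $\sigma=\hat Q$ and $\tau=\sqrt\gamma\,(1-z)^p\theta$. Here $\theta$ is a real polynomial with $\deg\theta\le s-p$, $\theta(1)=1$, and no zero on the unit circle. Moreover $\sum_{i,j} g_{ij}=1$, and every sequence satisfies*
$$\|\theta(L)x_k-\hat P(L)x_k\|^2\le C\big(G_k(x)-\|\hat P(L)x_k\|^2\big).\tag{15}$$

*(ii) For each run of Algorithm 1 there are $\{x_k\}_{k\in\mathbb Z}\subset H$ and $k_0\ge1$ such that*
$$y_k=\hat Q(L)x_k,\qquad hr_k=-\hat P(L)\nabla x_k\qquad(k\ge k_0).\tag{16}$$
*For a start from rest, we can take $k_0=1$ and $x_k=y_0$ for $k\le0$.*

*(iii) Let $x^*\in A^{-1}(0)$, and put $u_k=\theta(L)x_k-x^*$, $a_k=G_k(x-x^*)$ and $b_k=G_k(\nabla x)$. Then $h^2\|r_k\|^2\le b_k$ for $k\ge k_0$, and*
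$$a_k+\gamma\|\nabla^pu_k\|^2\le a_{k-1}\qquad(k\ge k_0),\tag{17}$$
$$b_k+\gamma\|\nabla^{p+1}u_k\|^2\le b_{k-1}\qquad(k>k_0).\tag{18}$$

**Proof:** (i) The polynomials $\varrho$ and $\sigma$ have no common zero. By (A1), the function
$$\frac{\sigma(z)}{\varrho(z)}-\frac{1+z}{2(1-z)}$$
is holomorphic near the closed unit disc. By (A2), its real part is nonnegative on the circle, and hence in the disc. Thus $\sigma/\varrho$ and $\varrho/\sigma$ have positive real part for $|z|<1$, and Lemma 2.3 applies.

Taking $x_k=z^{-k}$ in (7) gives $|\tau|^2=2\operatorname{Re}(\varrho\bar\sigma)$ on the circle. By (A2) and (10), $\tau$ has the stated form, after a change of sign if necessary.

Now add a constant vector to $x$ in (7) and compare the terms that are linear in this vector. We obtain $\sum_{i,j}g_{ij}z^i=\hat P(z)$. Hence $\sum_{i,j} g_{ij}=1$, and for the constant vector $c=\hat P(L)x_k$,
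$$G_k(x-c)=G_k(x)-\|c\|^2.$$
Since $\theta(1)=1$, $\deg\theta\le s-1$ and $(g_{ij})$ is positive definite, we also have $\|\theta(L)x_k-c\|^2\le CG_k(x-c)$. This proves (15).

(ii) Extend $y_k$ and $r_k$ to $k<1-s$ by their values at $k=1-s$. Choose real polynomials $U,V$ with $U\sigma+V\varrho=1$, and put
$$x_k=U(L)y_k-hV(L)r_k.$$
By (12), $\varrho(L)y_k+h\sigma(L)r_k=0$ for $k\ge1$. It follows that $\sigma(L)x_k=y_k$ and $\varrho(L)x_k=-hr_k$ for all large $k$. For a start from rest, the recurrence and these two identities hold for all $k\in\mathbb Z$, and $x_k=U(1)y_0=y_0$ for $k\le0$.

(iii) The first claim follows from (15) applied to $\nabla x$. Monotonicity gives $\langle r_k,y_k-x^*\rangle\ge0$ for $k\ge1$ and $\langle\nabla r_k,\nabla y_k\rangle\ge0$ for $k\ge2$. Apply (7) to $x-x^*$ and to $\nabla x$, and use (16). ∎

**Lemma 3.5:** *Let Assumption 3.1 hold and let $\{v_k\}_{k\in\mathbb Z}\subset H$.*

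*(i) If $\|v_k\|\le1$ for $k\ge-2s$ and $\sum_{k\ge1}\|\theta(L)\nabla^pv_k\|^2\le1$, then*
$$\sum_{k=1}^NG_k(\nabla^jv)\le CN^{1-j/p}\qquad(1\le j\le p,\ N\ge1).$$

*(ii) Let $p=1$ and $\Omega_k=\sum_{i=0}^{s-2}\|\nabla v_{k-i}\|^2$. Then $\Omega_k\le C\min\{G_k(v),G_k(\nabla v)\}$, and for $m<N$,*
$$\sum_{k=m+1}^NG_k(\nabla v)\le C\Big(\sum_{k=m+1}^N\|\theta(L)\nabla v_k\|^2+\Omega_m+\Omega_N\Big).$$

**Proof:** (i) Let $\tilde v$ equal $v$ on $[-2s,N]$ and zero elsewhere. Then $\sum_k\|\tilde v_k\|^2\le CN$. The terms $\theta(L)\nabla^p\tilde v_k$ with $1\le k\le N$ are unaffected by the truncation. At most $3s+1$ other terms are nonzero, and each has norm at most $C$. Since $|\theta|$ is bounded below on the circle, (6) gives $\sum_k\|\nabla^p\tilde v_k\|^2\le C$. By (6) and Hölder's inequality,
$$\sum_k\|\nabla^j\tilde v_k\|^2\le\Big(\sum_k\|\tilde v_k\|^2\Big)^{1-j/p}\Big(\sum_k\|\nabla^p\tilde v_k\|^2\Big)^{j/p}\le CN^{1-j/p}.$$
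The claim follows, because its left side involves only indices in $[-2s,N]$.

(ii) The bound on $\Omega_k$ follows from positive definiteness. Let $d$ equal $\nabla v$ on $[m+2-s,N]$ and zero elsewhere. By (6), the sum to be estimated is at most $C\sum_k\|d_k\|^2\le C\sum_k\|\theta(L)d_k\|^2$. For $m<k\le N$ we have $\theta(L)d_k=\theta(L)\nabla v_k$. The terms with $k\le m$ contribute at most $C\Omega_m$, and those with $k>N$ at most $C\Omega_N$. ∎

**Theorem 3.6:** *Let Assumption 3.1 hold and let $A^{-1}(0)\ne\emptyset$. For arbitrary starting points, the sequences $\{y_k\}$ and $\{w_k\}$ of Algorithm 1 converge weakly to the same zero of $A$, and $\|r_k\|^2=O(k^{-1/p})$.*

*Conversely, if both sequences converge to the same zero for all starting points and every maximal monotone operator on $\mathbb R^2$ that has a zero, then Assumption 3.1 holds.*

**Proof:** By (17), $\{x_k\}_{k\ge-2s}$ is bounded and $\sum_{k\ge1}\|\theta(L)\nabla^px_k\|^2<\infty$. Lemma 3.5(i), applied to a multiple of $x$, gives $\sum_{k=1}^Nb_k=O(N^{1-1/p})$. Since $\{b_k\}$ is eventually nonincreasing, $b_N=O(N^{-1/p})$. This proves the residual estimate.

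It also shows that $\nabla x_k\to0$ and $y_k-x_k\to0$. Because $\sum g_{ij}=1$, we get $a_k-\|y_k-x^*\|^2\to0$. Thus $\lim_k\|y_k-x^*\|$ exists for every zero $x^*$. The graph of $A$ is sequentially weak–strong closed and $r_k\in\lambda A(y_k)$ tends to $0$, so every weak cluster point of $\{y_k\}$ is a zero. Lemma 2.2 and the relation $w_k=y_{k+1}+r_{k+1}$ finish the first part.

For the converse we exhibit solutions of (12) in $\mathbb C$.

- Suppose $P(z)=0$ with $|z|\le1$. Take $A=0$, $r_k=0$ and $y_k=z^{-k}$, or $y_k=k$ if $z=1$. Then $\{y_k\}$ diverges.
- Suppose $Q(z)=0$ with $|z|\le1$. Let $A$ be the normal cone of $\{0\}$, and take $y_k=0$ and $r_k=z^{-k}$. Then $w_k\not\to0$.

So neither polynomial vanishes in the closed disc, and (A1) follows from $Q(0)=1$. If (A2) fails at $z$, then $\mu=-(1-z)P(z)/Q(z)$ has $\operatorname{Re}\mu\ge0$. For $\lambda A=\mu$, the sequences $y_k=z^{-k}$ and $r_k=\mu y_k$ form a divergent run. ∎

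### 3.2. Worst-case convergence rate

**Lemma 3.7:** *Let Assumption 3.1 hold. There is $N_0$, depending only on $P$ and $Q$, such that every run from rest satisfies, for all $x^*\in A^{-1}(0)$ and $N\ge N_0$,*
$$\|r_N\|^2\le\frac{1+CN^{-1/p}}{h^2(ep\gamma N)^{1/p}}\,\|y_0-x^*\|^2.\tag{19}$$

**Proof:** The case $y_0=x^*$ is trivial. After a translation and a scaling, we may assume $x^*=0$ and $\|y_0\|=1$, so that $a_0=1$.

Let $m\ge1$ be an integer, to be fixed later in terms of $P$ and $Q$. None of the constants below depends on $m$. Put
$$n=N-m,\qquad\kappa=(p\gamma n)^{-1/p},$$
and take $N\ge2m$ so large that $\kappa\le1$. Note that $1/n=p\gamma\kappa^p\le C\kappa$. Sums without limits run over $m<k\le N$.

*Step 1: preliminary bounds.* By (17), $\|x_k\|\le C$ for all $k$, and $\gamma\sum_{k\ge1}\|\nabla^pu_k\|^2\le1$. Put $c_k=G_k(\nabla^2x)$. Lemma 3.5(i) and (18) give
$$\sum b_k\le Cn\kappa,\qquad b_N\le C\kappa,\qquad\text{and, if }p\ge2,\quad\sum c_k\le Cn\kappa^2.\tag{20}$$
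If $p=1$, apply Lemma 3.5(ii) to $\nabla x$ on $(m,N]$, and to $x$ on $(0,m]$, where $\Omega_0=0$. With (17) and (18), this yields
$$\sum c_k\le Cb_m,\qquad mb_m\le\sum_{k=1}^mb_k\le C_1(1-a_m+b_m).\tag{21}$$

*Step 2: a weighted energy.* Let
$$t_k=\frac{k-m}n,\qquad\phi(t)=(1-t)e^{t/p},\qquad\psi(t)=te^{t/p},\qquad \Gamma_k=\phi(t_k)a_k+\frac{\psi(t_k)}\kappa b_k.$$
Then $\Gamma_m=a_m$ and $\Gamma_N=e^{1/p}b_N/\kappa$. When no argument is shown, $\phi,\psi$ and their derivatives are evaluated at $t_{k-1}$. By (17), (18) and Taylor's formula,
$$\nabla\Gamma_k\le\frac{\phi'}na_k+\frac{\psi'}{n\kappa}b_k-\gamma\phi\|\nabla^pu_k\|^2-\frac{\gamma\psi}\kappa\|\nabla^{p+1}u_k\|^2+\frac C{n^2}\Big(1+\frac{b_k}\kappa\Big).$$
The weights are nonnegative and satisfy
$$(p-1)\phi+p\psi=-p\phi',\qquad p\phi+(p+1)\psi=p\psi'.$$
Since $p\gamma\kappa^p=1/n$, inequality (8) with $l=p$ and $l=p+1$ gives
$$\gamma\phi\|\nabla^pu_k\|^2+\frac{\gamma\psi}\kappa\|\nabla^{p+1}u_k\|^2\ge\frac{\phi'}n\|u_k\|^2+\frac{\psi'}{n\kappa}\|\nabla u_k\|^2+\gamma\phi\nabla T_{p,k}+\frac{\gamma\psi}\kappa\nabla T_{p+1,k}.$$
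Combining the two inequalities, summing, and using (20), we obtain
$$\frac{e^{1/p}}\kappa b_N\le a_m+S_1+S_2+S_3+S_4+C\kappa,\tag{22}$$
where
$$S_1=\frac1n\sum\phi'\cdot(a_k-\|u_k\|^2),\qquad S_2=\frac1{n\kappa}\sum\psi'\cdot(b_k-\|\nabla u_k\|^2),$$
$$S_3=-\gamma\sum\phi\,\nabla T_{p,k},\qquad S_4=-\frac\gamma\kappa\sum\psi\,\nabla T_{p+1,k}.$$

We estimate these terms by summation by parts. For $f\in\{\phi,\psi,\phi',\psi'\}$ and a real sequence $\xi$,
$$\sum f(t_{k-1})\nabla\xi_k=f(1)\xi_N-f(0)\xi_m-\sum\big(f(t_k)-f(t_{k-1})\big)\xi_k,\tag{23}$$
and $|f(t_k)-f(t_{k-1})|\le C/n$. In particular, (23) has absolute value at most $C\max_{m\le k\le N}|\xi_k|$.

Let $\theta_i$ be the coefficients of $\theta$. The entries of the matrix $(g_{ij}-\theta_i\theta_j)$ sum to zero. Apply Lemma 2.4 with this matrix to $x$ and to $\nabla x$. By (20), (23) and $b_k\le b_m$ for $k\ge m$,
$$|S_1|\le\frac Cn\Big(1+\sum b_k\Big)\le C\kappa,\qquad|S_2|\le\frac C{n\kappa}\Big(b_m+\sum c_k\Big).\tag{24}$$
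Also $|R_{j,k}|\le C\kappa$ for $1\le j\le p$. Hence $|T_{p,k}|\le C\kappa$ and $|S_3|\le C\kappa$.

*Step 3: the case $p\ge2$.* Take $m=1$. Here $1/(n\kappa)=p\gamma\kappa^{p-1}\le C\kappa$, so (20) and (24) give $|S_2|\le C\kappa$.

In $T_{p+1,k}$, the terms with $j<p$ are bounded by $C\kappa^2$. Both $\nabla^pu_k$ and $\nabla^{p-1}u_k$ are fixed linear combinations of $\nabla x_k,\dots,\nabla x_{k-s+1}$, so $|R_{p,k}|\le C\kappa(\kappa+b_k)$. As $\psi(0)=0$, (23) and (20) give
$$|S_4|\le C\Big(\kappa+b_N+\frac1n\sum b_k\Big)\le C\kappa.$$
Since $a_m\le1$ and $h^2\|r_N\|^2\le b_N$, inequality (22) yields
$$h^2\|r_N\|^2\le e^{-1/p}\kappa\,(1+C\kappa).\tag{25}$$

*Step 4: the case $p=1$.* Now $n\kappa=1/\gamma$, so $|S_2|\le Cb_m$ by (21) and (24). We have $T_{2,k}/\kappa=\kappa\|u_k\|^2-B_k$, where
$$B_k:=2\langle\nabla u_k,u_k\rangle=\nabla\big(\|u_k\|^2\big)+\|\nabla u_k\|^2.$$
By (23), Taylor's formula and $|B_k|\le C$,
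$$S_4\le\gamma eB_N-\frac\gamma n\sum\psi'B_k+C\kappa.$$
The second expression for $B_k$, together with (23) and (20), shows that $\frac1n|\sum\psi'B_k|\le C\kappa$.

It remains to bound $B_N$. Put $d=b_N-h^2\|r_N\|^2\ge0$. By (15) applied to $\nabla x$,
$$\|\nabla u_N+hr_N\|\le C\sqrt d.$$
The polynomial $\theta-\hat Q$ vanishes at $1$ and has degree at most $s$, so $\|u_N-y_N\|\le C\sqrt{b_N}$. Also $\|\nabla u_N\|\le C\sqrt{b_N}$ and $\langle r_N,y_N\rangle\ge0$. Therefore
$$B_N\le2\langle\nabla u_N+hr_N,y_N\rangle+Cb_N\le C\sqrt d+C\kappa.$$
Young's inequality now gives $S_4\le ed/\kappa+C\kappa$. Substituting in (22), we find
$$\frac e\kappa h^2\|r_N\|^2\le a_m+C_2b_m+C\kappa.$$
Fix $m\ge C_1(1+C_2)$. Then (21) gives $C_2b_m\le1-a_m$, and (25) holds in this case too.

In both cases $m$ depends only on $P$ and $Q$, so $\kappa=(p\gamma N)^{-1/p}(1+O(1/N))$. Thus (25) implies (19). ∎

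The value of the performance estimation problem for Algorithm 1 is
$$W_N:=\sup\frac{\|r_N\|^2}{\|y_0-x^*\|^2}.$$
The supremum is over all maximal monotone $A$ on $H$, all $x^*\in A^{-1}(0)$, and all runs from rest with $y_0\ne x^*$.

**Theorem 3.8:** *Let Assumption 3.1 hold and let $\dim H\ge2$. With $h,p,\gamma$ as in (10),*
$$W_N=\frac{1+O(N^{-1/p})}{h^2\,(ep\gamma N)^{1/p}}\qquad(N\to\infty).\tag{26}$$
*The implied constant depends only on the coefficients of the method. The same formula holds if the supremum is restricted to skew linear operators on $\mathbb R^2$.*

**Proof:** Lemma 3.7 is the upper bound. For the lower bound it suffices to work in $\mathbb C$, since an operator on a plane extends by zero on the orthogonal complement.

Let $\varepsilon$ be real and small, $\lambda A=\mathrm i\varepsilon/h$, $y_0=1$ and $x^*=0$. Put
$$\chi_\varepsilon(z)=(1-z)\hat P(z)+\mathrm i\varepsilon\hat Q(z).$$
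By Lemma 3.4(ii), $\chi_\varepsilon(L)x_k$ equals $\mathrm i\varepsilon$ for $k\le0$ and $0$ for $k\ge1$. Taking differences gives $\chi_\varepsilon(z)\sum_{k\ge1}\nabla x_kz^k=-\mathrm i\varepsilon z$. Hence
$$\sum_{k\ge1}hr_kz^k=\frac{\mathrm i\varepsilon z\hat P(z)}{\chi_\varepsilon(z)}.$$

Fix $R>1$ such that $P$ has no zero in $|z|\le R$. By Rouché's theorem, for small $\varepsilon$ the polynomial $\chi_\varepsilon$ has exactly one zero $\zeta=\zeta(\varepsilon)$ in this disc. This zero is simple and analytic in $\varepsilon$, and
$$\zeta(\varepsilon)=1+\mathrm i\varepsilon+O(\varepsilon^2),\qquad\zeta(-\varepsilon)=\overline{\zeta(\varepsilon)}.$$
The residue theorem gives, uniformly for small $\varepsilon$,
$$hr_N=-\mathrm i\varepsilon\,\frac{\hat P(\zeta)}{\chi_\varepsilon'(\zeta)}\,\zeta^{-N}+O(R^{-N}).$$
The modulus of $\hat P(\zeta)/\chi'_\varepsilon(\zeta)$ is a smooth even function of $\varepsilon$ with value $1$ at $0$. It is therefore $1+O(\varepsilon^2)$.

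To compute $|\zeta|$, apply (7) to the sequence $\zeta^{-k}$ at $k=0$. The left side vanishes because $\varrho(\zeta)=-\mathrm i\varepsilon\sigma(\zeta)$. Thus
$$(|\zeta|^2-1)\sum_{i,j}g_{ij}\zeta^i\bar\zeta^j=\gamma|1-\zeta|^{2p}|\theta(\zeta)|^2.$$
So $\log|\zeta|^2\sim\gamma\varepsilon^{2p}$. This function is real analytic and even, and hence equals $\gamma\varepsilon^{2p}(1+O(\varepsilon^2))$. Choosing $\varepsilon^2=(p\gamma N)^{-1/p}$, we obtain
$$h^2|r_N|^2=\varepsilon^2e^{-1/p}\big(1+O(\varepsilon^2)\big),$$
which is the required lower bound. ∎

**Remark 3.9:** For the PPA, $h=p=\gamma=1$, and (2) gives $W_N=\frac1{eN}\big(1+\frac1{2N}+O(N^{-2})\big)$. So for $p=1$ the order of the error in (26) cannot be improved in general. We do not claim that the error is uniform in the coefficients.

### 3.3. Linear convergence

This subsection concerns method (3), under the regularity condition used in [2,12,16,17].

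**Assumption 3.10:** $A^{-1}(0)=\{x^*\}$, and there are $a,\eta>0$ such that $\|x-x^*\|\le a\|w\|$ for all $w\in A(x)$ with $\|w\|\le\eta$.

Let
$$\mathcal T=\Big\{\frac{\delta+\nu}{1+\nu}:\ \nu\in\mathbb C,\ \operatorname{Re}\nu\ge0,\ |\nu|\le\frac a\lambda\Big\},$$
and let $q_*$ be the largest modulus of a root of
$$\zeta^2-(1+\alpha)t\zeta+\alpha t=0,\qquad t\in\mathcal T.\tag{27}$$

**Theorem 3.11:** *Let $(\alpha,\delta)$ satisfy (14), and let Assumption 3.10 hold. Then $q_*<1$, and every run of (3) satisfies*
$$\limsup_{k\to\infty}\|y_k-x^*\|^{1/k}\le q_*.$$
*For given $\alpha,\delta,\lambda,a$, no smaller number has this property, even for linear operators on $\mathbb R^2$.*

**Proof:** Assume $x^*=0$. As in [12], put $v_k=y_k+\delta r_k$. Then
$$w_k=(1+\alpha)v_k-\alpha v_{k-1}=y_{k+1}+r_{k+1}.$$

*Step 1: examples.* Let $t=(\delta+\nu)/(1+\nu)\in\mathcal T$. The maximal monotone operator on $\mathbb C$ with $A^{-1}=\lambda\nu$ satisfies Assumption 3.10, and for it $v_{k+1}=tw_k$. The values $v_0,v_{-1}$ can be prescribed freely, even with $w_{-1}=w_{-2}=0$. So $v_k=\zeta^k$ defines a run for each nonzero root $\zeta$ of (27).

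By Theorem 3.6, $|\zeta|<1$. Since $\mathcal T$ is compact, $q_*<1$. If $\nu\ne0$, then for $k\ge1$ the iterate $y_k$ is a fixed nonzero multiple of $\zeta^k$. Such $\nu$ are dense in the half-disc, so $q_*$ cannot be lowered.

*Step 2: one inequality for all $t\in\mathcal T$.* Fix $q>q_*$. Lemma 2.6, applied to (27) in the variable $\zeta/q$, gives
$$1-\frac{\alpha^2|t|^2}{q^4}-\frac{1+\alpha}q\,|t|\,\Big|1-\frac{\alpha t}{q^2}\Big|>0\qquad(t\in\mathcal T).$$
The left side is continuous in $t$, and it is the supremum over $\beta>0$ of
$$\Psi(t,\beta)=1-\frac{\alpha^2|t|^2}{q^4}-\frac{1+\alpha}2\Big(\frac{\beta|t|^2}{q^2}+\frac1\beta\Big|1-\frac{\alpha t}{q^2}\Big|^2\Big).$$
This function is concave in $\beta$ and affine in $(X,Y)=(\operatorname{Re}t,|t|^2)$. Membership $t\in\mathcal T$ is equivalent to
$$\operatorname{Re}[(t-\delta)(1-\bar t)]\ge0,\qquad\lambda^2|t-\delta|^2\le a^2|1-t|^2,$$
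and both conditions are affine in $(X,Y)$. The image of $\mathcal T$ in the $(X,Y)$-plane is therefore the intersection of $\{Y\ge X^2\}$ with two half-planes. It is compact and convex. By Lemma 2.7 there are $\beta,c>0$ with
$$\Psi(t,\beta)\ge c\qquad\text{for all }t\in\mathcal T.\tag{28}$$

*Step 3: the general operator.* Since $r_k\to0$, for large $k$ we have
$$\|y_{k+1}\|\le\frac a\lambda\|r_{k+1}\|,\qquad\langle y_{k+1},r_{k+1}\rangle\ge0.$$
Embed the span of these two vectors isometrically in $\mathbb C$. There $y_{k+1}=\nu r_{k+1}$ for some $\nu$ in the half-disc, so $v_{k+1}=tw_k$ for some $t\in\mathcal T$. Multiplying (28) by $\|w_k\|^2$, and writing $d_k=w_k-\alpha q^{-2}v_{k+1}$, we get
$$c\|w_k\|^2\le\|w_k\|^2-\frac{\alpha^2}{q^4}\|v_{k+1}\|^2-\frac{1+\alpha}2\Big(\frac\beta{q^2}\|v_{k+1}\|^2+\frac1\beta\|d_k\|^2\Big).$$
Now use $\beta^{-1}\|d_k\|^2\ge2\langle v_k,d_k\rangle-\beta\|v_k\|^2$ and
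$$\|w_k\|^2-(1+\alpha)\langle v_k,w_k\rangle=\alpha^2\|v_{k-1}\|^2-\alpha(1+\alpha)\langle v_k,v_{k-1}\rangle.$$
The result is
$$c\|w_k\|^2\le E_k-q^{-2}E_{k+1},\tag{29}$$
where
$$E_k=\alpha^2\|v_{k-1}\|^2-\alpha(1+\alpha)\langle v_k,v_{k-1}\rangle+\Big(\frac{\alpha^2}{q^2}+\frac{(1+\alpha)\beta}2\Big)\|v_k\|^2.$$

To see that $E_k\ge0$, continue the pair $v_{k-1},v_k$ by the linear recurrence $v'_{j+1}=\delta((1+\alpha)v'_j-\alpha v'_{j-1})$. Since $\delta\in\mathcal T$, inequality (29) holds for this sequence and its energies $E'_j$. Since $q>q_*$, we have $q^{-j}v'_j\to0$. Hence $q^{-2j}E'_j$ decreases to zero, and $E_k=E'_k\ge0$.

Multiplying (29) by $q^{-2k}$ and summing gives $\sum_k q^{-2k}\|w_k\|^2<\infty$. As $\|y_{k+1}\|\le\|w_k\|$ and $q>q_*$ was arbitrary, the theorem follows. ∎

**Remark 3.12:** Theorem 3.11 removes the restriction $\alpha=0$ from [12, Theorem 3.7]. For $\alpha=0$ it gives $q_*=\max_{t\in\mathcal T}|t|$, whose square is the factor found in [17].

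## 4. Applications

Throughout this section $\dim H\ge2$, and $W_N$ refers to runs from rest.

### 4.1. Application to the algorithm with two correction terms

**Theorem 4.1:** *Let $(\alpha,\delta)$ satisfy (14), and put $D=1-\alpha+2\alpha^2$. For method (3),*
$$W_N=\begin{cases}\dfrac{K}{eN}+O(N^{-2}),\quad K=\dfrac{(1-\alpha)^3}{(1-\delta)\Delta},&\text{if }\Delta>0,\\[3mm]\dfrac{D^2}{4\alpha\sqrt{2e(1-\alpha^2)N}}+O(N^{-1}),&\text{if }\Delta=0.\end{cases}$$
*In the first case $K\ge1+2\alpha^2/(1-\alpha)$, with equality exactly when $1-\delta=(1-\alpha)^2/D$.*

**Proof:** We have $h=(1-\delta)/(1-\alpha)$. If $\Delta>0$, then (13) gives $p=1$ and $\gamma=\Delta/((1-\alpha)(1-\delta))$.

If $\Delta=0$, then $\alpha>0$, $1-\delta=2(1-\alpha)^2/D$ and $1+\delta=2\alpha(1+\alpha)/D$. So $p=2$, $h=2(1-\alpha)/D$ and $\gamma=\alpha^2(1+\alpha)/(1-\alpha)^3$. Both formulas now follow from (26).

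Finally, $\Delta+(1-\delta)D=2(1-\alpha)^2$. The arithmetic–geometric mean inequality gives $(1-\delta)D\Delta\le(1-\alpha)^4$. This is $K\ge D/(1-\alpha)$, with the stated case of equality. ∎

**Remark 4.2:** For every $(\alpha,\delta)\ne(0,0)$ in (14), method (3) has a strictly larger worst-case residual than the PPA once $N$ is large. This does not conflict with the gains on particular test problems reported in [12].

### 4.2. Application to an algorithm with one correction term

A different choice of correction does improve on the constant of the PPA.

**Theorem 4.3:** *Let $0<\alpha<1$. The method*
$$w_k=y_k+\alpha(y_k-y_{k-1})+\frac{1+\alpha}2(w_{k-1}-y_k),\qquad y_{k+1}=J^A_\lambda(w_k)\tag{30}$$
*satisfies Assumption 3.1, and*
$$W_N=\frac{4(1-\alpha)}{(3-\alpha)\,eN}+O(N^{-2}).$$

**Proof:** Here $P=1-\alpha z$ and $Q=1-\frac{1+\alpha}2z$. They have no common zero and satisfy (A1). For $|z|=1$ and $v=|1-z|^2$,
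$$2\operatorname{Re}[(1-z)P\bar Q]=v\Big(\frac{(1-\alpha)(3-\alpha)}2+\alpha v\Big).$$
Thus (A2) holds, with $h=\frac12$, $p=1$ and $\gamma=(3-\alpha)/(1-\alpha)$. Apply (26). ∎

The leading constant is below that of the PPA when $\alpha>1/3$, and it tends to zero as $\alpha\to1$. The remainder depends on $\alpha$.

### 4.3. Application to Douglas–Rachford splitting

Let $A,B$ be maximal monotone, and let $A+B$ have a zero. The operator
$$\mathcal D=J^A_\lambda(2J^B_\lambda-I)+I-J^B_\lambda$$
has a fixed point and is the resolvent of a maximal monotone operator [25].

**Theorem 4.4:** *Let Assumption 3.1 hold, and replace $J^A_\lambda$ by $\mathcal D$ in (11). Then $\{y_k\}$ converges weakly to a fixed point of $\mathcal D$. For runs from rest, the supremum of*
$$\frac{\|w_{N-1}-\mathcal Dw_{N-1}\|^2}{\|y_0-x^*\|^2}$$
*over all such $A,B$ and all $y_0\ne x^*$ with $\mathcal Dx^*=x^*$ is given by (26).*

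**Proof:** Theorems 3.6 and 3.8 give convergence and the upper bound. For $B=0$ we have $\mathcal D=J^A_\lambda$, which gives the lower bound. ∎

## 5. Numerical illustrations

Table 1 evaluates the formulas of Section 4. Its entries are exact leading terms and do not come from experiments.

**Table 1.** Worst-case squared residual for runs from rest.

| Method | Parameters | Leading term of $W_N$ |
|---|---|---|
| PPA | $\alpha=\delta=0$ | $1/(eN)$ |
| Inertial PPA | $\alpha=1/4,\ \delta=0$ | $27/(16eN)$ |
| Inertial PPA with $\Delta=0$ | $\alpha=1/3,\ \delta=0$ | $4/(9\sqrt{eN})$ |
| (3), as tested in [12] | $\alpha=1/2,\ \delta=9/10$ | $25/(8eN)$ |
| (3), best $\delta$ for this $\alpha$ | $\alpha=1/2,\ \delta=3/4$ | $2/(eN)$ |
| (30) | $\alpha=9/10$ | $4/(21eN)$ |

## 6. Conclusion

For every constant-coefficient method satisfying Assumption 3.1 and started from rest, skew operators on the plane are asymptotically the hardest maximal monotone operators. The worst residual is determined to leading order by the three numbers in (10). For the algorithm of [12] with parameters in (14), planar linear operators also determine the optimal R-linear factor under Assumption 3.10.

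We have not determined $W_N$ exactly for finite $N$ in the presence of inertia, and our results do not cover variable step sizes.
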